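# Counting Degrees of Freedom at the Transmitter: The Limits of Orthogonality in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel between Hilbert spaces with $N$ degrees of freedom at level $\epsilon$ has $N$ inputs such that every unit input orthogonal to them is received at level at most $\epsilon$. Somaraju and Trumpf conjectured that a finite set of this kind exists on every reflexive space. Working over the reals, we show that the weakest reading of the conjecture holds exactly when the transmitter space satisfies Opial's condition. On $L^p[0,1]$, $1<p<\infty$, $p\ne2$, it fails for every non-zero compact channel $T$: the infimum of the attainable levels is $\alpha_p\|T\|$, with an explicit $\alpha_p>0$. Our main result bounds what can be gained by changing the norm. Let $2\le r<p\le\infty$. The least distortion of the $\ell^p_n$ norm that lets $N$ inputs reach level $\alpha_r\|T\|$ for every rank-one channel is $(n/N)^{1/r-1/p+o(1)}$ as $n/N\to\infty$. For $1<p<2$ we obtain polynomial bounds whose exponents do not match. For separable reflexive spaces we also determine the optimal distortion when the inputs need only be finite in number.

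## I. Introduction

This paper asks whether the degrees of freedom of a channel can be counted at the transmitter when the transmit constraint is not a bound on energy.

Somaraju and Trumpf [1] define degrees of freedom for compact operators between normed spaces by approximation at the receiver. The associated singular values are the Kolmogorov numbers [2]. For Hilbert spaces they also give a description at the transmitter [1, Theorem 3.5]. The number of degrees of freedom at level $\epsilon$ is the least number of inputs whose orthogonal complement is transmitted with gain at most $\epsilon$. This description matters because it says which signals to send. They conjecture that finitely many such inputs exist on every reflexive space, once orthogonality is replaced by almost orthogonality [1, Conjecture 3.1].

We settle the conjecture and then measure how far the description can be saved. Three quantities are involved: the level, the number of inputs, and the factor by which the transmit constraint may be altered. Our main result, Theorem 3.6, finds the exact exponent in the trade-off between them for $\ell^p$ constraints with $2<p\le\infty$. This range includes the peak-limited transmitter of [1, Example 2.2].

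The closest earlier results come from Banach space theory.

- A theorem of James [3] implies that, in dimension at least three, one input suffices at level zero for all rank-one channels only if the norm is Euclidean. Theorem 3.6 is a quantitative counterpart for many inputs and positive levels.
- Opial [4] introduced the condition that turns out to be equivalent to the conjecture. It holds in $\ell^p$ for $1<p<\infty$ and fails in $L^p$ for $p\ne2$. A related reformulation for uniformly convex, uniformly smooth spaces is [5, Theorem 3.19].
- Van Dulst [6] showed that every separable Banach space can be renormed to satisfy Opial's condition. Theorem 3.7 gives the best constant in his theorem for each separable reflexive space.

A natural approach to lower bounds is to find an almost isometric copy of $\ell^p_m$ inside a distorted $\ell^p_n$, using Krivine's theorem [7], [8]. That approach guarantees only a dimension $m$ that is a small power of $n$. We instead average the unknown norm over random vectors, which keeps all $n$ coordinates available.

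Two devices are borrowed. Amplifying a constant by products of independent random variables is classical (compare [9]). The reduction to two-valued random variables is Móri's [11], who used it for Franchetti's constant [10]; see also [12].

### A. Channel Model

All spaces are real. As in [1], a channel is a compact linear operator $T:X\to Y$ between normed spaces, and the unit ball of $X$ is the transmit constraint. A rank-one channel has one degree of freedom at every level below $\|T\|$. We identify it with a functional on $X$.

We write $L^p=L^p[0,1]$, and $q$ is always the exponent conjugate to $p$. The *distortion* of a second norm $|\cdot|$ on $X$ is the least ratio $b/a$ such that $a\|x\|\le|x|\le b\|x\|$ for all $x$. It is the worst-case loss of amplitude when the true constraint is replaced by the new one.

### B. Outline

Section II introduces the definitions through examples. Section III states the results and Section IV concludes. All proofs are in the Appendix.

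## II. Motivation

Consider $n$ carriers and a receiver that measures their average, $Tx=\frac1n\sum_jx_j$. Under an energy constraint the best input is $\phi=(1,\dots,1)$, and everything orthogonal to $\phi$ is received as zero.

Under the peak constraint $\|x\|_\infty\le1$ the best input is still $\phi$. The vector $x=(1,\dots,1,-1)$ cannot be shortened by subtracting a multiple of $\phi$, so it is orthogonal to $\phi$ in the sense of Birkhoff and James. Yet $Tx=1-2/n$. We want to know whether more inputs, or a slightly different norm, would remove this effect.

**Definition 2.1.** Let $E\subset X$ be a finite dimensional subspace and let $0<\theta\le1$. A vector $x$ is *$\theta$-orthogonal* to $E$ if $\|x\|\le1$ and $\operatorname{dist}(x,E)\ge\theta$. For $\theta=1$ we say *orthogonal*. Put
$$R(T,E,\theta)=\sup\{\|Tx\|:\ x\text{ is $\theta$-orthogonal to }E\},$$
with $\sup\emptyset=0$. The *floor* of $T$ and its *input count* at level $\epsilon$ are
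$$\rho(T)=\inf_{E,\ \theta<1}R(T,E,\theta),\qquad M_T(\epsilon)=\min\{\dim E:\ R(T,E,1)\le\epsilon\},$$
with $\min\emptyset=\infty$.

The conjecture asks for a subspace $E$ with $R(T,E,\theta)\le\epsilon$. Since $R$ is non-increasing in $\theta$, lower bounds for $M_T$ apply to almost orthogonality as well.

### A. Examples

**Example 2.1.** Divide the $n$ carriers into $N$ equal groups. Use the Euclidean norm within each group and combine the groups by an $\ell^p$ sum, $1<p<\infty$. For a rank-one channel, one matched input per group reaches level zero. The distortion relative to $\ell^p_n$ is $(n/N)^{|1/2-1/p|}$. We will see that for $p>2$ no norm achieves a smaller exponent.

**Example 2.2.** Suppose the fourth moment of the transmitted waveform is constrained, so that $X=L^4$. By the results below, no finite set of inputs reaches a level below $(4/27)^{1/4}\|T\|\approx0.62\|T\|$, whatever the channel. A distortion of $1.22$ removes this floor. However, no equivalent norm bounds the input count below that relative level, even for rank-one channels.

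## III. Main Results

### A. The Almost Orthogonality Conjecture

If $\theta$ is fixed in advance, the conjecture fails even in Hilbert space.

**Proposition 3.1.** *If $X$ is infinite dimensional, then $R(T,E,\theta)\ge\frac{1-\theta}2\|T\|$ for all $T$, $E$ and $\theta$.*

We therefore let $\theta$ depend on $T$ and $\epsilon$. This is the weakest reading of the conjecture, and it says that $\rho(T)=0$.

Recall that $X$ satisfies *Opial's condition* if
$$\limsup\|u_n\|<\limsup\|u_n+y\|$$
whenever $u_n\to0$ weakly and $y\neq0$.

**Theorem 3.2.** *For a reflexive Banach space $X$ the following are equivalent.*

1. *Every compact operator on $X$ has floor zero.*
2. *Every bounded functional on $X$ has floor zero.*
3. *$X$ satisfies Opial's condition.*

### B. The Floor on $L^p$

For $1<p<\infty$ define
$$\alpha_p=\max_{z\ge0}\frac{\sinh(|1/p-1/q|\,z)}{\cosh(z/p)^{1/p}\cosh(z/q)^{1/q}},$$
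and set $\alpha_1=\alpha_\infty=1$. For instance, $\alpha_2=0$ and $\alpha_4=\alpha_{4/3}=(4/27)^{1/4}$. Write $Jt=|t|^{q-1}\operatorname{sgn}t$.

**Lemma 3.3.** *The constant $\alpha_p$ is a continuous, strictly increasing function of $|1/p-1/2|$. For $1<p<\infty$, every mean-zero random variable $g$ with finite $q$-th moment satisfies*
$$|\mathbb E\,Jg|\le\alpha_p\|g\|_q^{q-1}.$$
*There is a two-valued mean-zero $\eta$ with $\|\eta\|_q=1$ and $\mathbb E\,J\eta=\alpha_p$.*

**Theorem 3.4.** *Let $1<p<\infty$ and let $T:L^p\to Y$ be compact. Then $R(T,E,1)\ge\alpha_p\|T\|$ for every finite dimensional $E$, and*
$$\rho(T)=\alpha_p\|T\|.$$

Thus the floor depends only on the first singular value, however fast the others decay. Whether the floor is attained for all channels of finite rank depends on the arithmetic of $p$.

**Theorem 3.5.** *Let $1<p<\infty$. Every rank-one channel on $L^p$ has $M_T(\alpha_p\|T\|)=1$. For $k\ge2$, the largest value of $M_T(\alpha_p\|T\|)$ over channels of rank $k$ on $L^p$ is $\binom{k+q-2}{q-1}$ if $q$ is an even integer, and is infinite otherwise.*

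For $p=2$ this gives the Hilbert space count $k$.

### C. Level, Input Count and Distortion

For $1\le N\le n$, let $\Delta_p(n,N,\epsilon)$ be the infimum of the distortions, relative to $\ell^p_n$, of those norms on $\mathbb R^n$ for which
$$M_T(\epsilon\|T\|)\le N\quad\text{for every rank-one channel }T.\tag{1}$$
Orthogonality and $\|T\|$ both refer to the new norm. No smoothness or symmetry of that norm is assumed, and the inputs may depend on $T$ in any way.

By Lemma 3.3, each level $0\le\epsilon<\alpha_p$ equals $\alpha_r$ for exactly one $r$ between $2$ and $p$.

**Theorem 3.6.** *Fix $1<p\le\infty$, $p\ne2$, and $0\le\epsilon<\alpha_p$. Let $r$ be as above, let $r'$ be its conjugate exponent, and put $\beta=|1/r-1/p|$. Then*
$$\Delta_p(n,N,\epsilon)\le2\lceil n/N\rceil^{\beta}.$$
*As $n/N\to\infty$,*
$$\Delta_p(n,N,\epsilon)\ge\begin{cases}(n/N)^{\beta-o(1)}&\text{if }2<p\le\infty,\\ (n/N)^{\beta r'/q-o(1)}&\text{if }1<p<2.\end{cases}$$

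For $p>2$, the exponent is therefore attained by the grouping of Example 2.1, with $\ell^r$ norms inside the groups. For every $p\neq2$ in the stated range there is an abrupt threshold at $\alpha_p$.

**Corollary 3.1.** *Let $1<p\le\infty$, $p\ne2$, $0\le\epsilon<\alpha_p$ and $D\ge1$. There is $c=c(p,\epsilon,D)>0$ such that every norm of distortion at most $D$ relative to $\ell^p_n$ admits a rank-one channel with*
$$M_T(\epsilon\|T\|)\ge cn.$$
*If $p<\infty$, no equivalent norm on $L^p$ satisfies (1) for a finite $N$.*

At relative level $\alpha_p$, one input suffices in the undistorted norm, by Lemma A.1 below. Just under that level, a channel with one degree of freedom can require a fixed proportion of all the transmit dimensions.

### D. Removing the Floor

If we give up control of the count, a bounded distortion suffices on separable spaces. Define
$$\lambda(X)=\sup\{\limsup\|x_n-x\|:\ \|x_n\|\le1,\ x_n\to x\text{ weakly}\}.$$

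**Theorem 3.7.** *Let $X$ be an infinite dimensional separable reflexive space. The infimum of the distortions of the equivalent norms for which every compact operator has floor zero is $\lambda(X)$. For $X=L^p$, $1<p<\infty$, it equals the norm $C_p$ of the operator $x\mapsto x-\int_0^1x$ on $L^p$.*

Franchetti [10] computed $C_p$. For example, $C_4=(1+2/\sqrt3)^{1/4}\approx1.212$.

## IV. Conclusion

The conjecture of [1] holds on a real reflexive space exactly when Opial's condition does. For $L^p$ constraints, orthogonality cannot resolve levels below $\alpha_p$ times the largest gain. A modest change of norm makes the input count finite below this level, but cannot make it reflect the degrees of freedom. For $n$ carriers, a bounded count requires a distortion polynomial in $n$. We have found the exact exponent for $2<p\le\infty$. For $1<p<2$ our two exponents differ by the factor $r'/q$, and the exact value is left open.

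## Appendix: Proofs of Theorems

### Proof of Proposition 3.1

Take a vector outside $E$, subtract a nearest point of $E$ and normalise. This gives a vector $x$ orthogonal to $E$. Put $s=(1-\theta)/2$ and let $\|v\|=1$. Both vectors $(1-s)x\pm sv$ lie in the unit ball, at distance at least $1-2s=\theta$ from $E$. Their images differ by $2sTv$, so one image has norm at least $s\|Tv\|$. ∎

### Proof of Theorem 3.2

Clearly 1 implies 2.

*3 implies 1.* Suppose $\rho(T)>0$. Inductively choose $x_n$ to be $\frac n{n+1}$-orthogonal to $\operatorname{span}\{x_1,\dots,x_{n-1}\}$, with $\|Tx_n\|>\rho(T)/2$. A subsequence converges weakly to some $x$, and $Tx\ne0$ by compactness. Since $x$ lies in the closed span of the $x_n$,
$$\liminf\|x_n-x\|\ge1\ge\limsup\|x_n\|.$$
Opial's condition fails along the subsequence, with $u_n=x_n-x$ and $y=x$.

*2 implies 3.* Suppose $u_n\to0$ weakly, $y_0\ne0$ and $\limsup\|u_n+y_0\|\le\limsup\|u_n\|$. Take a free ultrafilter $\mathcal U$ along which $\|u_n\|$ tends to its upper limit, and put
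$$F(y)=\lim_{\mathcal U}\|u_n+y\|.$$
This function is convex and continuous, and $F(y)\ge\|y\|$. By reflexivity it attains its minimum. Since $F(y_0)\le F(0)$, some minimiser $y$ is non-zero.

Let $E$ be finite dimensional. Nearest points to $u_n+y$ in $E$ are bounded, so they converge along $\mathcal U$ to some $e\in E$. Hence
$$\lim_{\mathcal U}\operatorname{dist}(u_n+y,E)=F(y-e)\ge F(y).$$
For each $\theta<1$, the vector $x_n=(u_n+y)/\|u_n+y\|$ is therefore $\theta$-orthogonal to $E$ for $\mathcal U$-almost all $n$. If $f$ is a functional with $f(y)=1$, then $\lim_{\mathcal U}f(x_n)=1/F(y)$. So $\rho(f)\ge1/F(y)>0$. ∎

### Proof of Lemma 3.3

Up to a positive factor, a two-valued mean-zero variable $\eta$ equals $1-s$ with probability $s$ and $-s$ otherwise. Writing $s/(1-s)=v=e^{2z/q}$, we find
$$\frac{\mathbb E\,J\eta}{\|\eta\|_q^{q-1}}=\frac{v-v^{q-1}}{(1+v)^{1/q}(v+v^q)^{1/p}}=\frac{\sinh((1/q-1/p)z)}{\cosh(z/p)^{1/p}\cosh(z/q)^{1/q}}.$$
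This is odd in $z$. It vanishes at infinity because $|1/p-1/q|<1/p^2+1/q^2$. So its maximum is attained and equals $\alpha_p$.

Every mean-zero law on $\mathbb R$ is a mixture of mean-zero laws supported on at most two points [13, Lemma 14.4]. The inequality for general $g$ follows by integrating over the mixture and using the concavity of $t\mapsto t^{1/p}$.

The decay in $z$ is locally uniform in $p$, which gives continuity for $1<p<\infty$. As $p$ tends to $1$ or $\infty$, the quotient defining $\alpha_p$ tends to $\tanh z$. Since $\alpha_p\le1$ by Hölder's inequality, $\alpha_p\to1$.

For monotonicity let $p>2$, and put $y=(1/q-1/p)z>0$, $w=z/p$ and $\ell=\log\cosh$. The quotient is $e^{-G}\sinh y$, where
$$G=\frac{(y+w)\ell(y+w)+w\ell(w)}{y+2w}\le\ell(y+w).$$
Since $t\ell'(t)>\ell(t)$ for $t>0$,
$$(y+2w)\,\partial_wG=\ell(y+w)+(y+w)\ell'(y+w)+\ell(w)+w\ell'(w)-2G>0.$$
For fixed $y$, increasing $p$ decreases $w$ and so strictly increases the quotient. The case $p<2$ follows from $\alpha_p=\alpha_q$. ∎

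### A lemma on single functionals

**Lemma A.1.** *Let $1<p<\infty$, let $\mu$ be a measure, and let $f\in L^q(\mu)$ have norm one.*

(a) *If $x\in L^p(\mu)$ is orthogonal to $\operatorname{span}\{Jf\}$, then $|\int fx|\le\alpha_p$.*

(b) *If $\mu$ is Lebesgue measure on $[0,1]$ and $E$ is finite dimensional, some $x$ orthogonal to $E$ has $\int fx\ge\alpha_p$. The inequality can be made strict if $Jf\notin E$.*

*Proof.* By the Hahn–Banach theorem and the equality case of Hölder's inequality, $x$ is orthogonal to $E$ exactly when $x=Jg$ for a unit vector $g\in L^q(\mu)$ that annihilates $E$.

(a) Write $x=Jg$. Under the probability measure $|f|^qd\mu$, the function $g/f$ has mean $\int gJf=0$ and $L^q$ norm at most one. The mean of $J(g/f)$ is $\int fx$. Apply Lemma 3.3.

(b) Let $\eta$ be the extremal variable of Lemma 3.3, equal to $a$ with probability $s$ and to $b$ otherwise. If $Jf\in E$, put $h=0$. Otherwise choose $h\in L^q$ that annihilates $E$ and has $\int hJf>0$.

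Fix $t>0$. By Lyapunov's convexity theorem [14, Theorem 5.5], for any finite list of integrable functions $u$ there is a set $A$ with $\int_Au=s\int u$ for all of them. Apply this to the functions $fe$, with $e$ in a basis of $E$, and to $fJ(cf+th)$ and $|cf+th|^q$ for $c\in\{a,b\}$. Then
$$g=f\cdot(a1_A+b1_{A^c})+th$$
annihilates $E$. Young's inequality $\|g\|_q^{q-1}\le\|g\|_q^q/p+1/q$ gives
$$\int fJg-\alpha_p\|g\|_q^{q-1}\ge\int\Psi(f,th),\tag{2}$$
where
$$\Psi(u,v)=\mathbb E\,uJ(u\eta+v)-\alpha_p\Big(\tfrac1p\,\mathbb E|u\eta+v|^q+\tfrac1q|u|^q\Big).$$

We have $\Psi(cu,cv)=|c|^q\Psi(u,v)$ and $\Psi(1,0)=0$. So the right side of (2) vanishes if $h=0$, and in that case $\|g\|_q=1$.

Since $\eta$ never vanishes, $\Psi(1,\cdot)$ is smooth near $0$. Its derivative at $0$ is
$$c_0=(q-1)\big(\mathbb E|\eta|^{q-2}-\alpha_p^2\big).$$
This is positive by the strict Cauchy–Schwarz inequality, because $\eta$ takes both signs. Also $|\Psi(u,v)|\le C(|u|^{q-1}|v|+|v|^q)$. Dominated convergence gives
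$$t^{-1}\int\Psi(f,th)\to c_0\int hJf\qquad(t\to0).$$
If $Jf\notin E$, the right side of (2) is therefore positive for small $t$. In both cases take $x=J(g/\|g\|_q)$. ∎

### Proof of Theorem 3.4

Apply Lemma A.1(b) to the normalisation of each non-zero $T^*y^*$ with $\|y^*\|\le1$. This gives $R(T,E,1)\ge\alpha_p\|T\|$, and hence $\rho(T)\ge\alpha_p\|T\|$.

Conversely, $T^*$ is compact, so the set of these $T^*y^*$ contains a finite $\delta$-net $f_1,\dots,f_m$. For $E=\operatorname{span}\{Jf_i\}$, Lemma A.1(a) gives $R(T,E,1)\le\alpha_p\|T\|+\delta$.

Let $x$ be $\theta$-orthogonal to $E$, with nearest point $e\in E$. Then $\|x\|\le1$, $\|x-e\|\le1$ and $\|x-e/2\|\ge\theta$. By uniform convexity, $\|e\|\to0$ uniformly as $\theta\to1$. Since $\|Tx\|\le R(T,E,1)+\|T\|\|e\|$, we obtain $\rho(T)\le\alpha_p\|T\|+\delta$. ∎

### Proof of Theorem 3.5

Let $F$ be the range of $T^*$ and let $E=\operatorname{span}J(F)$. If $E$ is finite dimensional, Lemma A.1(a) gives $R(T,E,1)\le\alpha_p\|T\|$.

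For rank one, $\dim E=1$, and the zero subspace does not suffice by Lemma A.1(b). If $q$ is an even integer, $E$ consists of homogeneous polynomials of degree $q-1$ in a basis of $F$. Then $\dim E\le\binom{k+q-2}{q-1}$.

For the lower bounds, take independent centred Gaussian variables $G_1,\dots,G_k$ on $[0,1]$ with $\|G_i\|_q=1$. Define $T:L^p\to\ell^2_k$ by $Tx=(\int xG_i)_{i\le k}$. Its adjoint is an isometry. By Lemma A.1(b), any $E$ with $R(T,E,1)\le\alpha_p$ contains $J(\sum a_iG_i)$ for all $a\in\mathbb R^k$.

A linear relation between these functions is an identity between continuous functions on $\mathbb R^k$. If $q$ is an even integer, the $(q-1)$-th powers of linear forms span all homogeneous polynomials of that degree, which gives equality. Otherwise $t\mapsto J(t-c)$ is smooth except exactly at $t=c$. The functions $J(G_1-cG_2)$, $c\in\mathbb R$, are then linearly independent, and no finite dimensional $E$ contains them all. ∎

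### Proof of Theorem 3.6

*Proof outline.* Part a gives the construction. For the lower bound we study the expected dual norm of a random sparse vector as a function of its density. Part b turns (1) into an inequality for such expectations. Part c shows that, on a logarithmic scale, this function has slope between $1/r$ and $1/r'$ wherever an error term is negligible. Part d compares this with the slope $1/q$ of the undistorted norm.

**Part a: the upper bound.** Split the coordinates into $N$ groups of size at most $\lceil n/N\rceil$. Use the $\ell^r$ norm in each group and take the $\ell^p$ sum of the groups. If $p=\infty$, take instead an $\ell^s$ sum with $s$ finite and $N^{1/s}\le2$. The distortion is at most $2\lceil n/N\rceil^\beta$.

Given a functional $f=(f_1,\dots,f_N)$, let $E$ be spanned by the vectors $|f_i|^{r'-1}\operatorname{sgn}f_i$, each supported in its own group. If $x=(x_1,\dots,x_N)$ is orthogonal to $E$, then no $x_i$ can be shortened by a multiple of the $i$-th vector. Lemma A.1(a), with exponent $r$, and Hölder's inequality give
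$$|f(x)|\le\alpha_r\sum_i\|f_i\|_{r'}\|x_i\|_r\le\epsilon\|f\|.$$

**Part b: an inequality for random vectors.** Consider a norm of distortion $D$ that satisfies (1), and denote its dual norm by $|\cdot|_*$. For $g\in\mathbb R^n$ write $\|g\|_q=(n^{-1}\sum_j|g_j|^q)^{1/q}$. After scaling,
$$D^{-1}\|g\|_q\le|g|_*\le\|g\|_q.$$

For each $f$ there is a subspace $Z_f$ of codimension at most $N$ such that
$$|z|_*\le|z-tf|_*+\epsilon t|f|_*\qquad(z\in Z_f,\ t>0).\tag{3}$$
Indeed, let $Z_f$ be the annihilator of the subspace $E$ supplied by (1). A unit vector $x$ that norms a non-zero $z\in Z_f$ is orthogonal to $E$. Hence $|f(x)|\le\epsilon|f|_*$, and evaluating $z-tf$ at $x$ gives (3). It follows that for every $g$,
$$|g|_*\le|g-tf|_*+\epsilon t|f|_*+2\inf_{z\in Z_f}\|g-z\|_q.\tag{4}$$

For a finitely valued random variable $w$, define
$$\Phi(w)=\mathbb E\,|(\sigma_jw_j)_{j\le n}|_*,$$
where the $w_j$ are copies of $w$, the $\sigma_j$ are uniform signs, and all are independent. The function $\Phi$ is a seminorm and depends only on the law of $|w|$. It is monotone in $|w|$, because the average over the signs is convex and even in each $w_j$.

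Let $\varphi(u)$ be the value of $\Phi$ on the indicator of an event of probability $u$. Monotonicity and subadditivity give
$$\varphi(u)\le\varphi(u')\le2(u'/u)\,\varphi(u)\qquad(0<u\le u'\le1).\tag{5}$$
Moreover,
$$\frac{u^{1/q}}{16D}\le\varphi(u)\le u^{1/q}\qquad(1/n\le u\le1).\tag{6}$$
The upper bound is Jensen's inequality. For the lower bound, a binomial variable of mean $nu\ge1$ is at least $nu/2$ with probability at least $1/8$, by the Paley–Zygmund inequality.

Put $L=\log(n/N)$, and for $0\le\tau\le1$ put
$$\gamma(\tau)=\frac\tau q+(1-\tau)\min\Big(\frac12,\frac1q\Big).$$
Let $\eta$ be two-valued with mean zero. Let $w$ be independent of $\eta$, with $\mathbb P(w\ne0)\le e^{-L\tau}$. We claim that
$$\Phi(w\eta)\le\Phi(w(\eta-t))+\epsilon t\,\Phi(w)+C\|w\|_\infty e^{-L\gamma(\tau)},\tag{7}$$
where $C$ depends only on $\eta$ and $q$.

Apply (4) to $f=(\sigma_jw_j)$ and $g=(\sigma_jw_j\eta_j)$, where the $\eta_j$ are independent copies of $\eta$. Condition on $f$, and let $S$ be its support. Let $P$ be the Euclidean projection of $\mathbb R^S$ onto the orthogonal complement of $Z_f\cap\mathbb R^S$. Then $g-Pg\in Z_f$, and
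$$0\le P_{jj}\le1,\qquad\sum_jP_{jj}\le N,\qquad\sum_lP_{jl}^2=P_{jj}.$$
Each $(Pg)_j=\sum_lP_{jl}f_l\eta_l$ is a sum of independent, bounded, centred variables. Hoeffding's inequality gives
$$\mathbb E_\eta|(Pg)_j|^q\le C'\|w\|_\infty^qP_{jj}^{q/2}.$$
The sum $\sum_jP_{jj}^{q/2}$ is at most $N$ if $q\ge2$, and at most $|S|^{1-q/2}N^{q/2}$ if $q\le2$. Since $\mathbb E|S|\le ne^{-L\tau}$, Jensen's inequality bounds $\mathbb E\|Pg\|_q$ by a constant times $\|w\|_\infty e^{-L\gamma(\tau)}$. This proves (7).

**Part c: the limiting slopes.** Suppose we have a sequence of such norms with $L\to\infty$ and $D\le e^{bL}$, for a fixed $b$. Consider the functions
$$\psi_L(\tau)=-L^{-1}\log\varphi(e^{-L\tau}),\qquad0\le\tau\le1.$$
They are uniformly bounded by (6). By (5),
$$0\le\psi_L(\tau')-\psi_L(\tau)\le\tau'-\tau+L^{-1}\log2\qquad(\tau\le\tau').$$
A subsequence therefore converges uniformly to a non-decreasing $1$-Lipschitz function $\psi$, and
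$$\tau/q\le\psi(\tau)\le\tau/q+b.\tag{8}$$

*Claim. If $\psi$ is differentiable at $\tau\in(0,1)$ and $\psi(\tau)<\gamma(\tau)$, then $\psi'(\tau)$ lies in the closed interval with endpoints $1/r$ and $1/r'$.*

Write $\psi'(\tau)=1/s$ with $1\le s\le\infty$, and suppose the claim fails. Then $\alpha_s>\epsilon$ by Lemma 3.3. There are a two-valued mean-zero $\eta$ and a number $t>0$ such that
$$\|\eta\|_s=1,\qquad\kappa:=\|\eta-t\|_s+\epsilon t<1.$$
To see this, consider the right derivative of $\|\eta-t\|_s$ at $t=0$.

- For $1<s<\infty$, it is $-\alpha_s$ for the extremal variable of Lemma 3.3, taken with $s$ in place of $q$.
- For $s=1$, it is $-\mathbb E\operatorname{sgn}\eta$, which can be made arbitrarily close to $-1$.
- For $s=\infty$, it is $-1$ if the positive value of $\eta$ has the strictly larger modulus.

Let $\eta_1,\dots,\eta_k$ be copies of $\eta$ and let $\xi$ be the indicator of an event of probability $u=e^{-L\tau}$, all independent. Apply (7) to $\eta_1$, then to $\eta_2$ in both resulting terms, and so on. This gives
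$$\Phi\Big(\xi\prod_{i\le k}\eta_i\Big)\le\sum_{I\subset\{1,\dots,k\}}(\epsilon t)^{k-|I|}\,\Phi\Big(\xi\prod_{i\in I}(\eta_i-t)\Big)+e^{C_1k-L\gamma(\tau)}.\tag{9}$$
Here $C_1$ depends only on $\eta$, $t$ and $q$. Indeed, there are fewer than $2^k$ applications, and all weights and supremum norms are at most exponential in $k$. Enlarge $C_1$ so that both values of $\eta$ have probability at least $e^{-C_1}$.

Choose $\zeta>0$ with $\kappa e^{2\zeta}<1$. Then choose $\delta>0$ so small that
$$\tau+C_1\delta\le1,\qquad(C_1+\zeta)\delta<\gamma(\tau)-\psi(\tau),$$
and, using differentiability,
$$|\psi(\tau+y)-\psi(\tau)-y/s|\le\zeta\delta/2\qquad(0\le y\le C_1\delta).$$
Set $k=\lfloor\delta L\rfloor$. Uniformly for $e^{-C_1k}\le\pi\le1$, the ratio of $\varphi(u\pi)$ to $e^{-L\psi(\tau)}\pi^{1/s}$ then lies between $e^{-\zeta k/2-o(L)}$ and $e^{\zeta k/2+o(L)}$.

Let $v$ be any of the products that multiply $\xi$ in (9). Partition the probability space according to how many of the $\eta_i$ occurring in $v$ are positive. There are at most $k+1$ parts. The $j$-th part has probability $\pi_j\ge e^{-C_1k}$, and $|v|$ has a constant value $v_j$ on it.

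Now $\Phi(\xi v)$ lies between $\max_jv_j\varphi(u\pi_j)$ and $k+1$ times that maximum. Likewise $\|v\|_s$ lies between $\max_jv_j\pi_j^{1/s}$ and $k+1$ times that maximum. Hence, for large $L$ and all these $v$,
$$e^{-\zeta k}\|v\|_s\le e^{L\psi(\tau)}\Phi(\xi v)\le e^{\zeta k}\|v\|_s.$$
The $L^s$ norm is multiplicative on independent factors. Substituting in (9) and using the binomial theorem, we obtain
$$1\le(\kappa e^{2\zeta})^k+\exp\big((C_1+\zeta)k-L(\gamma(\tau)-\psi(\tau))\big).$$
Both terms tend to zero as $L\to\infty$. This contradiction proves the claim.

**Part d: conclusion.** Let $p>2$, so that $\beta=1/q-1/r'\le1/2$. Suppose $b<\beta$. The line $b+\tau/r'$ lies strictly below $\gamma$ at $\tau=0$ and at $\tau=1$, and hence on all of $[0,1]$.

By (8), $\psi(0)\le b<\gamma(0)$ and $\psi(1)\ge\gamma(1)$. Let $\tau_0$ be the first point at which $\psi=\gamma$. By the claim, $\psi'\le1/r'$ almost everywhere on $[0,\tau_0]$. So
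$$\psi(\tau_0)\le b+\tau_0/r'<\gamma(\tau_0),$$
a contradiction. Thus $b\ge\beta$.

Now let $p<2$, so that $2\le r'<q$ and $\gamma\equiv1/q$. By the claim, $\psi'\ge1/r'$ almost everywhere on the set where $\psi<1/q$. Since $\psi$ is non-decreasing and $\psi(0)\ge0$, we get $\psi(r'/q)\ge1/q$. By (8),
$$b\ge\frac1q-\frac{r'}{q^2}=\frac{\beta r'}q.$$

If either lower bound in the theorem failed, there would be a sequence as in Part c with a smaller $b$. ∎

### Proof of Corollary 3.1

Let $N$ be the largest value of $M_T(\epsilon\|T\|)$ over rank-one channels. Since $\epsilon<1$, we have $1\le N\le n$. Then $\Delta_p(n,N,\epsilon)\le D$, so Theorem 3.6 bounds $n/N$ in terms of $p$, $\epsilon$ and $D$.

For the last assertion, the lower bound in Theorem 3.6 used (1) only through (3). The derivation of (3) is valid in any reflexive space, and (3) passes to subspaces of the dual. Since $L^q$ contains $\ell^q_n$ isometrically for every $n$, an equivalent norm on $L^p$ satisfying (1) would bound $n/N$ for all $n$, which is impossible. ∎

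### Proof of Theorem 3.7

By Theorem 3.2, the norms in question are those that satisfy Opial's condition. Write $\lambda=\lambda(X)$.

**Part a: the lower bound.** Let $|\cdot|$ be such a norm, with $a\|\cdot\|\le|\cdot|\le b\|\cdot\|$. If $\|x_n\|\le1$ and $x_n\to x$ weakly, then
$$a\limsup\|x_n-x\|\le\limsup|x_n-x|\le\limsup|x_n|\le b.$$
So $b/a\ge\lambda$.

**Part b: the construction.** Let $B$ be the unit ball of $X^*$. We first note that
$$\limsup\|f_n-f\|\le\lambda\quad\text{if }f_n\in B\text{ and }f_n\to f\text{ weakly}.\tag{10}$$
Choose unit vectors $x_n$ that norm $f_n-f$. Pass to a subsequence along which the upper limit is attained and $x_n\to x$ weakly. Then
$$(f_n-f)(x_n)-f_n(x_n-x)=f_n(x)-f(x_n)\to0,$$
which gives (10).

Let $(v_i)_{i\ge1}$ be dense in the unit ball of $X$, and put $\omega(f)=\sum_i2^{-i}|f(v_i)|$. This norm induces the weak topology on bounded subsets of $X^*$, so $B$ is $\omega$-compact.

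Since $X^*$ is separable, there are sets $U_1,U_2,\ldots\subset B$ such that each $f\in B$ lies in members of arbitrarily small norm diameter. Choose a finite set $H_k\subset U_k$ such that every point of $U_k$ is at $\omega$-distance less than $1/k$ from $H_k$. Fix $\lambda'>\lambda$, put $A_0=B$, and for $k\ge1$ put
$$A_k=\{f-h:\ f\in B,\ h\in H_k,\ \|f-h\|\le\lambda',\ \omega(f-h)\le1/k\}.$$
The norm
$$|x|_0=\sup\Big\{|g(x)|:\ g\in\bigcup_{k\ge0}A_k\Big\}$$
satisfies $\|x\|\le|x|_0\le\lambda'\|x\|$. We show that
$$\limsup|u_n|_0\le\limsup|u_n+y|_0\quad\text{if }u_n\to0\text{ weakly and }y\in X.\tag{11}$$

After passing to a subsequence, choose $g_n\in A_{k_n}$ such that $|g_n(u_n)|$ tends to the left side of (11). We may assume that $k_n$ either tends to infinity or is constant. In the first case $g_n(y)\to0$, and (11) follows.

In the second case we may assume that $g_n=f_n-h_0$, where $h_0$ is fixed, $f_n\in B$ and $f_n\to f$ weakly. Let $0<\delta<\lambda'-\lambda$. Choose $k$ and $h\in H_k$ with $\|f-h\|<\delta$ and $\omega(f-h)<1/k$. By (10), $f_n-h\in A_k$ for all large $n$. Furthermore,
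$$(f_n-h)(u_n+y)-g_n(u_n)=(h_0-h)(u_n)+(f_n-h)(y)\to(f-h)(y).$$
The limit has modulus at most $\delta\|y\|$. Letting $\delta\to0$ proves (11).

Finally, let $\omega'\le\|\cdot\|$ be a norm on $X$ built in the same way as $\omega$, and put $|x|=|x|_0+\delta\,\omega'(x)$. If $u_n\to0$ weakly, then $\omega'(u_n)\to0$ and $\omega'(u_n+y)\to\omega'(y)$. By (11), $|\cdot|$ satisfies Opial's condition. Its distortion is at most $\lambda'+\delta$, which can be taken arbitrarily close to $\lambda$.

**Part c: the value on $L^p$.** Let $\mathbb E_k$ denote averaging over the dyadic intervals of length $2^{-k}$. Rescaling each interval gives $\|I-\mathbb E_k\|\le C_p$. If $\|x_n\|\le1$ and $x_n\to x$ weakly, then $\mathbb E_kx_n\to\mathbb E_kx$ in norm. Hence
$$\limsup_n\|x_n-x\|\le C_p+\|\mathbb E_kx-x\|.$$
Letting $k\to\infty$ gives $\lambda\le C_p$.

Conversely, for $\|v\|_p=1$ put $x_n(t)=v(nt\bmod1)$. This sequence converges weakly to the constant $\int v$, and $\|x_n-\int v\|_p=\|v-\int v\|_p$. So $\lambda\ge C_p$. ∎
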